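# Herds and the Predictability of Choice: Gaussian Concentration for Choice Adoption on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When consumers copy one another, expected market shares may say little about the shares that are realized. This work studies joint outcomes on finite weighted directed networks in two models: the choice adoption model of Chen (2014), where every agent is assumed able to reach some choice, and the linear threshold model. In both, agents fall into random "herds". The "herding index" $\Theta$ is the expected sum of squared herd endowments. It is shown that every statistic which each agent's adoption chain can change by at most that agent's endowment has variance at most $3\Theta/2$. Every such statistic also has Gaussian tails, with variance proxy a large absolute constant times $\Theta$. Thus McDiarmid's inequality holds on every such network, with herds in place of independent variables. In the adoption model, the order $\Theta$ is attained by the share of any brand whose personal choice probabilities are bounded away from 0 and 1. A normal approximation for shares and bounds on the largest herd are also obtained. Finally, the bounds for the adoption model are shown to hold for repeated copying, from independent initial choices, under any schedule fixed in advance.

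## 1. Introduction

A firm that launches a product observes one realization of the market. If consumers decide independently, that realization is close to its expectation. If they copy one another, a few early decisions may be repeated by a large part of the population, and the expectation may be a poor forecast.

Chen (2014) proposed a model in which each agent either selects an alternative or adopts the choice of another agent. Expected choice shares are available in closed form. That paper points out that its formulas do not describe joint outcomes. It suggests that indecisive agents will herd, and it examines herding on a symmetric complete network. The general question remains: on a given network, how far can the realized outcome stray from the forecast?

This work answers that question with one number. The herding index $\Theta$ only records how often *pairs* of agents end up in the same herd. Nevertheless, it controls all exponential moments of all Lipschitz statistics of the outcome. No symmetry, reversibility, degree bound or uniform lower bound on decisiveness is needed.

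The contributions are the following.

1. McDiarmid's inequality is extended to Chen's model and to the linear threshold model, with $\Theta$ replacing the sum of squared endowments (Theorem 1). The constant in the tail bound is absolute but large. For Chen's model, the result is optimal up to constants for every adoption matrix and endowment (Proposition 1).
2. A realized share is shown to be nearly normal when its variance is of order $\Theta$ and every agent's expected herd is small compared with $\sqrt\Theta$ (Theorem 2).
3. In Chen's model, $\Theta$ lies between the sum of squared decision shares and the sum of squared centralities (Proposition 2). In both models, the expected largest herd is determined up to a constant and a squared logarithm (Corollary 1).
4. The index of Chen's model bounds the fluctuations of repeated copying, started from independent choices, under every prescribed update schedule (Theorem 3).

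### 1.1. Relationship With Existing Work

The sampling process of Chen (2014, §3.4) produces a random rooted spanning forest. Such forests are studied through the algorithm of Wilson (1996); see Avena and Gaudillière (2018). The probability that two vertices share a tree was analyzed on mean-field graphs by Avena et al. (2022).

The closest general concentration theorem is that of Pemantle and Peres (2014). For spanning trees of undirected graphs, it covers functions that are Lipschitz in the unoriented edge set. Market shares are not of this kind, since one edge can carry many followers. The negative dependence behind that theorem also fails for the agents' actions (Example 2). The Gaussian bounds of Janson (2004) and Chazottes et al. (2007) require uniform control of dependence, whereas $\Theta$ is an average.

In opinion dynamics, variances are commonly computed from pairs of coalescing walks (Acemoglu et al. 2013, Yildiz et al. 2013). That method readily gives the variance bound of Theorem 1 for a market share. It does not give the bound for general statistics, or the tails. Cont and Bouchaud (2000) let the clusters of a random graph trade independently. Here no such independence is assumed: when preferences differ across agents, the formation of a herd and its choice are dependent.

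Work on the linear threshold model of Kempe et al. (2003) mostly concerns expected spread; see Liu and Tao (2026) and Zhang (2026) for recent results. Sadeh et al. (2020) give variance bounds that grow with the number of diffusion steps. The bounds below involve no horizon.

Two published results are used as black boxes: Wilson's theorem, and the intersection inequality of Lyons et al. (2003). The proofs also draw on the exposure method (McDiarmid 1989), a moment argument of Garsia (1973), and Lindeberg's replacement method. The splitting of herds is akin to the splitting of percolation clusters by Hutchcroft (2021).

## 2. Joint Outcomes: Fundamentals

The notation follows Chen (2014).

- $A$ and $C$: the finite sets of agents and choices.
- $p_{ik}$: the probability that agent $i$ adopts the choice of agent $k$. The matrix of these is $P$, and $p_{ii}=0$.
- $q_{ij}$: the probability that agent $i$ selects choice $j$ directly.
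- $\bar q_i=\sum_j q_{ij}=1-\sum_k p_{ik}$: the decisiveness of agent $i$.
- $w_i\ge0$: the endowment of agent $i$. Write $w(D)=\sum_{i\in D}w_i$, and assume $W:=w(A)>0$.

### 2.1. Two Sampling Rules

Each agent independently draws one *action*, an element of $A\cup C$, with the probabilities above. The *chain* $\Gamma_a$ is the sequence obtained by following actions from agent $a$ until a choice is reached or an agent is repeated. An agent whose action is a choice is a *decider*.

**Rejection rule.** The actions are conditioned on every chain ending in a choice. This is the process of Chen (2014). Agent $i$ ends with choice $j$ with probability $\pi_{ij}=[(I-P)^{-1}q^{(j)}]_i$, where $q^{(j)}=(q_{ij})_{i\in A}$. Whenever this rule is used, the following is assumed.

**Assumption 1 (Collective Decisiveness).** From every agent, some choice can be reached through actions of positive probability.

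**Threshold rule.** There is no conditioning, and an agent whose chain closes on itself makes no choice. This rule contains the linear threshold model, by the live-edge representation of Kempe et al. (2003). The seeds are treated as choices, one further choice takes the leftover probability, and an agent is activated when its chain ends at a seed.

The two rules coincide on acyclic networks. An *outcome* is an action profile that has positive probability under the rule in use.

### 2.2. Herds and Statistics

**Definition 1 (Herding Index).** Write $a\sim b$ if $\Gamma_a$ and $\Gamma_b$ share an agent. The equivalence classes are the *herds*. Let $S_a$ be the endowment of the herd of $a$, and let $\theta(a,b)=\mathbb P(a\sim b)$. Define
$$
\Theta=\mathbb E\sum_{\text{herds }H}w(H)^2=\sum_{a,b}w_aw_b\,\theta(a,b),\qquad \chi=\max_{a\in A}\mathbb E S_a .
$$

**Definition 2 (Lipschitz Statistic).** A real function $f$ of the outcome is *$w$-Lipschitz* if, for all outcomes $F$ and $F'$,
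$$
|f(F)-f(F')|\le\sum_{i\in A}w_i\,\mathbf 1\{\Gamma_i(F)\ne\Gamma_i(F')\}.
$$

The realized share $N_j=\sum_i w_i\mathbf 1\{i\text{ ends with }j\}$ is $w$-Lipschitz. So is any function of the final choices with bounded differences $w_i$.

The same holds for the largest herd $L=\max_Hw(H)$ and for $Q=(\sum_Hw(H)^2)^{1/2}$. Indeed, two outcomes induce the same partition on the agents whose chains agree. Adding the other agents raises $L$ or $Q$ by at most their total endowment.

**Example 1 (Isolated Agents).** If $P=0$, every herd is a single agent and $\Theta=\sum_iw_i^2$. This is the quantity in McDiarmid's inequality. □

**Example 2 (Rejection Correlates Actions).** Place $n$ agents on a line with a choice at each end, and let each point left or right with probability $1/2$. Under the rejection rule, the first $k$ agents point left and the rest point right, with $k$ uniform on $\{0,\dots,n\}$. Even on this undirected network, the actions are strongly positively correlated. □

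## 3. Herding and Concentration

### 3.1. The Main Inequality

**Theorem 1 (Bounded Differences With Herds).** *Under either rule, every $w$-Lipschitz statistic $f$ satisfies:*

*(a) $\operatorname{Var}f\le\frac32\Theta$;*

*(b) $\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le e^{K_0\lambda^2\Theta}$ for all real $\lambda$, where $K_0=2^{44}$.*

*Consequently, for all $t\ge0$,*
$$
\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{t^2}{4K_0\Theta}\Big).
$$

No attempt has been made to optimize $K_0$. The dependence on $\Theta$, however, is the right one.

**Proposition 1 (Herding Forces Fluctuations).** *Under the rejection rule, suppose $\kappa\le q_{ij}/\bar q_i\le1-\kappa$ for every agent with $\bar q_i>0$. Then $\operatorname{Var}N_j\ge\kappa(1-\kappa)\Theta$.*

*Proof.* Condition on who decides and on whom every other agent follows. The deciders then select independently, with probabilities $q_{ij}/\bar q_i$. The conditional variance of $N_j$ is therefore at least $\kappa(1-\kappa)\sum_Hw(H)^2$. Take expectations. ■

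For any $P$, dividing each $\bar q_i$ equally between two choices gives $\kappa=1/2$. Hence, for the rejection rule, no variance bound or Gaussian variance proxy that depends only on $P$ and $w$ can beat Theorem 1 by more than a constant factor.

The proof of Theorem 1 reveals the chain of an agent sampled in proportion to endowment. This moves the conditional mean of $f$ by at most the conditional expected endowment of that agent's herd. It also breaks the herd into pieces, and the resulting fall in $\Theta$ pays for the movement.

For exponential moments, a truncated version of $\Theta$ plays the same role, provided all expected herds are small. Agents with large expected herds are removed first, at a cost that is again bounded by a multiple of $\Theta$.

### 3.2. Normal Approximation

**Theorem 2 (Normality of Shares).** *Under either rule, suppose $\sigma^2=\operatorname{Var}N_j>0$, and let $G$ be standard normal. For an absolute constant $K_1$,*
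$$
\sup_x\Big|\mathbb P\Big(\frac{N_j-\mathbb EN_j}{\sigma}\le x\Big)-\mathbb P(G\le x)\Big|\le K_1\Big(\frac{\chi\,\Theta}{\sigma^3}\Big)^{1/4}.
$$

Under the hypothesis of Proposition 1 with fixed $\kappa>0$, shares are therefore asymptotically normal along every sequence of networks with $\chi=o(\sqrt\Theta)$.

## 4. Selected Applications

### 4.1. Decision Share, Centrality and Risk

Chen (2014) defines the centralities $c=w^T(I-P)^{-1}$ and the decision shares $\delta_i=c_i\bar q_i$. These bound the herding index from the two sides.

**Proposition 2 (Closed-Form Bounds).** *Under the rejection rule,*
$$
\sum_i\delta_i^2\le\Theta\le\sum_ic_i^2 .
$$
*The upper bound also holds for the threshold rule when Assumption 1 holds.*

In particular, if every agent has decisiveness at least $\eta>0$, Theorem 1 holds with $\eta^{-2}\sum_i\delta_i^2$ in place of $\Theta$.

**Example 3 (Equal Decision Shares Do Not Prevent Herding).** Take $n\ge2$ agents with $w_i=1$ and $p_{ik}=(1-\eta)/(n-1)$ for $k\ne i$. Every decision share is 1, so $\sum_i\delta_i^2=n$. As $\eta\to0$, the rejection rule leaves a single decider with probability tending to one. Hence $\Theta\to n^2$. □

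The index is also easy to estimate. Theorem 1 applied to $Q$ gives $\mathbb EQ^4=O(\Theta^2)$. By Chebyshev's inequality, the average of $Q^2$ over $O(\epsilon^{-2})$ independent outcomes is within a factor $1\pm\epsilon$ of $\Theta$ with probability at least $3/4$. The number of outcomes does not depend on the network.

### 4.2. The Largest Herd

**Corollary 1 (Largest Herd).** *Under either rule, for an absolute constant $K_2$,*
$$
\frac\Theta W\le\chi\le\mathbb EL\le\min\Big\{\sqrt\Theta,\;K_2\,\chi\log^2\frac{eW}{\chi}\Big\},
$$
*and $\mathbb P(L\ge\sqrt\Theta+t)\le e^{-t^2/(4K_0\Theta)}$ for all $t\ge0$.*

Consider a sequence of networks under the rejection rule, with $W=1$, that satisfies the hypothesis of Proposition 1 for a fixed $\kappa>0$. The following are then equivalent:

- $\Theta\to0$;
- the largest herd tends to zero in probability;
- $N_j-\mathbb EN_j$ tends to zero in probability.

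The supplement to Chen (2014) describes herd sizes on the network of Example 3, given the deciders, by a Pólya urn. That description does not match the rejection rule. With four agents and two given deciders, there are eight equally likely adoption patterns. The first herd has size 1, 2 or 3 with probabilities $3/8$, $1/4$ and $3/8$, whereas the urn gives $1/3$ each.

### 4.3. Brand Ambassadors

Suppose the agents in a set $B$ are made to select $j$. For the other agents, they then act as additional choices. By inequality (2) of the Appendix, the remaining network has herding index at most $2^8\Theta$.

Theorem 1 therefore gives the following for each fixed $B$ and each $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the realized share falls short of its expectation by at most $O(\sqrt{\Theta\log(1/\epsilon)})$. The greedy $(1-1/e)$ guarantee for expected share thus holds for the realized share, up to this additive term.

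### 4.4. Unspecified Decision Dynamics

Suppose instead that agents start with independent choices and revise them over $r$ rounds. In round $\ell$, the agents of a prescribed set $A_\ell$ draw fresh actions simultaneously. Agent $i\in A_\ell$ selects $j$ with probability $q_{ij}$. With probability $p_{ik}$, it takes the choice that $k$ held after the previous round.

**Theorem 3 (One Bound for All Schedules).** *Let Assumption 1 hold, and let $\Theta$ be the herding index of the rejection rule. Let $f$ be a function of the choices after round $r$ that changes by at most $w_i$ when the choice of agent $i$ is changed. Then $f$ satisfies the conclusions of Theorem 1, for every $r$ and every prescribed schedule $A_1,\dots,A_r$.*

If the initial choices have the laws $\pi_{i\cdot}$, expected shares do not depend on the schedule. In that case, the bounds for shares extend to random schedules that are independent of the initial choices and of the draws.

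## 5. Concluding Remarks

In choice adoption models, the probability that two agents share a herd is enough to give Gaussian concentration for every Lipschitz statistic. Under the rejection rule with non-degenerate preferences, it also determines the variance of a market share up to constants. Forecasts from Chen's closed-form solution can thus be given error bounds that need no knowledge of the order in which agents revise their choices.

Three questions are left open. The best value of $K_0$ is presumably far smaller than the one proved. The exponent $1/4$ in Theorem 2 is unlikely to be optimal. Finally, the proofs use the fact that each agent follows at most one other, so they do not cover the independent cascade model.

## Appendix. Proofs

### A.1. Preliminaries

Under Assumption 1, the *walk* from $a$ is the Markov chain that draws a fresh action at every step and stops on reaching a choice. The following results are used.

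**Wilson's theorem** (Wilson 1996, Propp and Wilson 1998). Give each agent an infinite stack of independent actions. While the top actions contain a cycle, remove the top actions along some cycle. This stops almost surely. The final top actions do not depend on the order of removals, and they have the law of the rejection rule. Moreover, $\Gamma_a$ has the law of the chronological loop-erasure of the walk from $a$.

**Intersection inequality** (Lyons et al. 2003, Lemma 1.2). Let $X$ and $X'$ be independent transient Markov chains on a countable set, with the same transition probabilities and arbitrary initial states. The probability that $X'$ meets the loop-erasure of $X$ is at least $2^{-8}$ times the probability that $X'$ meets $X$.

The inequality applies to the stopped walks above, with only meetings at agents counted. To see this, send a walk that reaches a choice along one of $m$ disjoint infinite rays, chosen uniformly, and let $m\to\infty$.

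**Reduced networks.** For $D\subseteq A$, let $\mathcal N_D$ be the network with agents $A\setminus D$ and choices $C\cup D$. It has the same action probabilities, endowments and rule, and it inherits Assumption 1. Its quantities carry the subscript $D$. When a chain or path is used as a set, it stands for its set of agents.

Suppose the chains of some agents are given, with union $D$. No action leads from $D$ to an agent outside $D$, so any further cycle lies in $A\setminus D$. The remaining actions therefore have the law of $\mathcal N_D$. A $w$-Lipschitz statistic restricts to a $w$-Lipschitz statistic of $\mathcal N_D$. These two facts will be called the *Markov property*.

**Exploring paths.** Let $\omega_a$ be the walk from $a$ under the rejection rule, and let $\omega_a=\Gamma_a$ under the threshold rule. In both cases $\Gamma_a$ can be realized as a function of $\omega_a$, with the same ending and with $\Gamma_a\subseteq\omega_a$. The exploring path of $\mathcal N_D$ is $\omega_a$ stopped on entering $D$. Define
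$$
\phi(D)=\sum_bw_b\,\mathbb P(\omega_b\text{ visits }D),\qquad u(a)=\mathbb E\,\phi(\omega_a).
$$
The set function $\phi$ is monotone and subadditive.

By the Markov property, given chains with union $D$, the agents whose chains meet $D$ have expected total endowment $\phi(D)$. With Jensen's inequality, this gives
$$
\mathbb E[S_a\mid\Gamma_a]=\phi(\Gamma_a),\qquad \mathbb E\,\phi(\Gamma_a)^2\le\mathbb ES_a^2. \tag{1}
$$
Furthermore,
$$
\mathbb ES_a\le u(a)\le2^8\,\mathbb ES_a,\qquad u_D\le u,\qquad\Theta_D\le\sum_aw_au(a)\le2^8\Theta. \tag{2}
$$
Under the threshold rule, $u(a)=\mathbb ES_a$ by (1). Under the rejection rule, the first pair of bounds follows from (1) and the intersection inequality. The bound $u_D\le u$ holds because stopping two paths can only remove meetings. The last bounds follow from $\Theta=\sum_aw_a\mathbb ES_a$.

**Superharmonic functions.** Under the rejection rule, let $h(a,D)=\mathbb P(\omega_a\text{ visits }D)$. Then $Ph(\cdot,D)\le h(\cdot,D)$. As functions of $a$, the following are nonnegative mixtures of such functions:
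$$
\theta(a,b)=\mathbb Eh(a,\Gamma_b),\qquad u(a)=\sum_bw_b\,\mathbb Eh(a,\omega_b),
$$
$$
\mathbb ES_a^2=\sum_{b,c}w_bw_c\,\mathbb E\big[\mathbf 1\{b\sim c\}\,h(a,\Gamma_b\cup\Gamma_c)\big].
$$
Each of them is therefore a function $g\ge0$ with $Pg\le g$. The maximal inequality for supermartingales gives
$$
\mathbb P(\omega_a\text{ visits }\{g\ge y\})\le g(a)/y\qquad(y>0). \tag{3}
$$

**Further notation.** For random variables $Z_a$ indexed by agents, write $\langle Z\rangle=\sum_aw_a\mathbb EZ_a$. For example, $\langle S^k\rangle=\mathbb E\sum_Hw(H)^{k+1}$.

Let $\beta=1/32$. Put $\psi(x)=x^2$ for $0\le x\le\beta$, and $\psi(x)=2\beta x-\beta^2$ for $x\ge\beta$. The function $\psi$ is convex, nondecreasing and $\frac1{16}$-Lipschitz. The *truncated index* is
$$
\Psi=\mathbb E\sum_H\psi(w(H))\le\Theta .
$$

### A.2. Revealing One Chain

**Lemma 1 (Locality).** *Let $D\subseteq A$. In an outcome $F'$ of $\mathcal N_D$, call an agent free if it lies outside $D$ and its chain does not end in $D$. Then $F'$ can be coupled with an outcome $F$ of the original network so that every free agent has the same chain in both. The total endowment $Y$ of the other agents of $A$ has mean $\phi(D)$.*

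*Consequently, for every $w$-Lipschitz $f$ and every possible chain $\gamma$ of an agent $a$,*
$$
\big|\mathbb E[f\mid\Gamma_a=\gamma]-\mathbb Ef\big|\le\phi(\gamma),\qquad|\Psi_\gamma-\Psi|\le\phi(\gamma)/16. \tag{4}
$$

*Proof.* Under the threshold rule, use the same actions outside $D$.

Under the rejection rule, use the same stacks. First remove all cycles inside $A\setminus D$, which produces $F'$. Then continue the removals to obtain $F$. The top actions of a free agent and its successors lead to a choice in $C$, so none of them is ever removed again.

In both cases $\mathbb EY=\phi(D)$, because a chain of $\mathcal N_D$ ends where its exploring path ends.

Now take $D=\gamma$. By the Markov property, $F'$ together with $\gamma$ has the conditional law given $\Gamma_a=\gamma$. This proves the first bound in (4).

For the second bound, let $x$ be the sum of $\psi(w(H))$ over the herds of $F'$ that consist of free agents. These herds lie in distinct herds of $F$. The full sums for $F$ and for $F'$ therefore both lie in $[x,x+Y/16]$. ■

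**Lemma 2 (Splitting).**
$$
\langle\Theta-\Theta_\Gamma\rangle\ge\tfrac23\langle S^2\rangle,\qquad\langle\Psi-\Psi_\Gamma\rangle\ge\tfrac14\langle\min(S,\beta)^2\rangle .
$$

*Proof.* Fix an outcome and a herd $H$ with $s=w(H)>0$. View $H$ as a tree whose root is its decider, or its cycle contracted to one vertex. For $a\in H$, deleting $\Gamma_a$ breaks $H$ into pieces and leaves the other herds unchanged. By the Markov property, $\mathbb E\Theta_{\Gamma_a}$ and $\mathbb E\Psi_{\Gamma_a}$ are the expected sums over the resulting sets.

Agents $b,c\in H$ lie in the same piece exactly when their chains merge at a vertex outside $\Gamma_a$. This holds for at most one of the three rotations of a triple $(a,b,c)$. Hence
$$
\sum_{a\in H}w_a\sum_{\text{pieces }H'}w(H')^2\le s^3/3 .
$$
Summing over herds and taking expectations gives the first inequality.

For the second, choose a vertex $x$ whose subtree has endowment at least $s/2$, while the subtree of each child has less. If $a$ lies in the subtree of $x$, then every piece has endowment at most $s/2$. Since $\psi(y)/y$ is nondecreasing, the pieces then contribute at most $2\psi(s/2)$. For any other $a\in H$, they contribute at most $\psi(s)$.

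The function $\psi(s)-2\psi(s/2)$ is nondecreasing and equals $s^2/2$ on $[0,\beta]$. The decrease, weighted by $w_a$ and summed over $a\in H$, is therefore at least $\frac s2\cdot\frac12\min(s,\beta)^2$. ■

**Proof of Theorem 1(a).** Use induction on the number of agents. Here and below, a reduced network with zero total endowment is a trivial case, since its Lipschitz statistics are constant.

For each $a$, the law of total variance, the induction hypothesis, (4) and (1) give
$$
\operatorname{Var}f\le\tfrac32\,\mathbb E\Theta_{\Gamma_a}+\mathbb ES_a^2 .
$$
Average over $a$ with weights $w_a/W$ and apply Lemma 2. ■

### A.3. Moments of Herds

**Lemma 3 (Moments).** *Suppose $u(x)\le U$ for every agent $x$. For integers $k\ge2$:*

*(a) $\mathbb E\phi(\omega_a)^k\le(kU)^k$;*

*(b) $\mathbb E\phi(\omega_a)^k\le3\cdot2^{16}\,k^kU^{k-2}\,\mathbb ES_a^2$, provided $k\ge3$;*

*(c) $\langle S^k\rangle\le k^k\langle\phi(\Gamma)^k\rangle$.*

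*Proof.* Let $x_0,x_1,\dots$ be the agents along $\omega_a$, omitting the final repetition under the threshold rule. Put
$$
\Phi_\ell=\phi(\{x_0,\dots,x_\ell\}),\qquad\Phi_{-1}=0,\qquad\Phi=\phi(\omega_a),\qquad u^*=\max_\ell u(x_\ell).
$$
Given $x_0,\dots,x_\ell$, the rest of the path is distributed as an initial segment of a fresh exploring path from $x_\ell$. By subadditivity,
$$
\mathbb E[\Phi-\Phi_{\ell-1}\mid x_0,\dots,x_\ell]\le u(x_\ell).
$$
Convexity and summation by parts give
$$
\Phi^k\le k\sum_\ell\Phi_\ell^{k-1}(\Phi_\ell-\Phi_{\ell-1})=k\sum_\ell(\Phi_\ell^{k-1}-\Phi_{\ell-1}^{k-1})(\Phi-\Phi_{\ell-1}).
$$
Taking conditional expectations term by term yields
$$
\mathbb E\Phi^k\le k\,\mathbb E[\Phi^{k-1}u^*]. \tag{5}
$$
By Hölder's inequality, $\mathbb E\Phi^k\le k^k\,\mathbb E(u^*)^k$. This proves (a).

For (b) under the threshold rule, iterate (5) with $u^*\le U$. This gives $\mathbb E\Phi^k\le k!\,U^{k-2}\mathbb E\Phi^2$, and $\mathbb E\Phi^2\le\mathbb ES_a^2$ by (1).

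For (b) under the rejection rule, (2) gives $\mathbb ES_x^2\ge2^{-16}u(x)^2$. Applying (3) to $g(x)=\mathbb ES_x^2$ shows that $\mathbb P(u^*\ge y)\le2^{16}\,\mathbb ES_a^2/y^2$. For $k\ge3$, it follows that
$$
\mathbb E(u^*)^k\le2^{16}\,\mathbb ES_a^2\int_0^Uky^{k-3}\,dy\le3\cdot2^{16}\,U^{k-2}\,\mathbb ES_a^2 .
$$
This proves (b).

For (c), condition on the chains of $k$ agents, and use subadditivity and symmetry:
$$
\langle S^k\rangle=\sum_{a_1,\dots,a_k}w_{a_1}\cdots w_{a_k}\,\mathbb E\Big[\mathbf 1\{a_1\sim\dots\sim a_k\}\,\phi\Big(\bigcup_i\Gamma_{a_i}\Big)\Big]\le k\,\langle\phi(\Gamma)S^{k-1}\rangle .
$$
Hölder's inequality completes the proof. ■

**Lemma 4 (Reaching Heavy Agents).** *For $y>0$,*
$$
\mathbb P(\omega_a\text{ visits }\{u\ge y\})\le2^8\,\mathbb ES_a/y .
$$

*Proof.* Under the rejection rule, combine (2) and (3).

Consider the threshold rule. For $v>0$, let $\tau_v$ be the first index $\ell$ with $u(x_\ell)\ge v$, and let $\tau_v=\infty$ if there is none. If the chain closes by returning to $x_m$, put $M=\max_{\ell\le m}u(x_\ell)$. If it ends in a choice, put $M=\infty$. On $\{\tau_v<\infty\}$, the chain closes at an agent preceding $x_{\tau_v}$ exactly when $M<v$.

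Condition on the chain up to $x=x_{\tau_v}$. Generate its continuation from a fresh chain $\Gamma'$ started at $x$, cutting $\Gamma'$ if it enters an earlier agent $z$. In that event, the discarded part of $\Gamma'$ is distributed as an initial segment of a fresh chain from $z$. Its $\phi$-value thus has conditional mean at most $u(z)\le M$. By subadditivity,
$$
v\le u(x)=\mathbb E\phi(\Gamma')\le\mathbb E\big[\phi(\Gamma_a)+M\mathbf 1\{M<v\}\,\big|\,x_0,\dots,x_{\tau_v}\big],
$$
where $\infty\cdot0=0$. Therefore
$$
\mathbb E\big[(v-M\mathbf 1\{M<v\})\,\mathbf 1\{\tau_v<\infty\}\big]\le\mathbb ES_a .
$$
The integrand is nonnegative. For $v\le y$, the event $\{\tau_v<\infty\}$ may therefore be replaced by the smaller event $\{\tau_y<\infty\}$.

Now integrate over $v\in(0,y)$. The integral of $v-M\mathbf 1\{M<v\}$ equals $y^2/2$ if $M\ge y$, and $y^2/2-M(y-M)$ otherwise. In both cases it is at least $y^2/4$. Hence $\mathbb P(\tau_y<\infty)\le4\,\mathbb ES_a/y$. ■

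### A.4. Exponential Moments

**Lemma 5 (Light Networks).** *If $u(x)\le U:=2^{-35}$ for every agent $x$, then every $w$-Lipschitz $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{16\Psi}$.*

*Proof.* Use induction on the number of agents. By (2), reduced networks satisfy the hypothesis. Put
$$
Z_a=\mathbb E[f\mid\Gamma_a]-\mathbb Ef+16(\Psi_{\Gamma_a}-\Psi).
$$
Conditioning on $\Gamma_a$ and applying the induction hypothesis gives, for every $a$,
$$
\mathbb Ee^{f-\mathbb Ef}\le e^{16\Psi}\,\mathbb Ee^{Z_a}.
$$
It suffices to show that $\langle e^Z-1\rangle\le0$.

By parts (b) and (c) of Lemma 3,
$$
\langle S^3\rangle\le27\cdot81\cdot2^{16}\,U\langle S^2\rangle\le2^{-7}\langle S^2\rangle .
$$
Since $\min(S,\beta)^2\ge S^2-S^3/\beta$, this gives $\langle\min(S,\beta)^2\rangle\ge\frac34\langle S^2\rangle$. Lemma 2 then yields $\langle Z\rangle\le-3\langle S^2\rangle$.

By (4), $|Z_a|\le2\phi(\Gamma_a)$. Expand the exponential, using (1) for the quadratic term and Lemma 3(b) for the higher terms. As $k^k/k!\le e^k$,
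$$
\langle e^Z-1\rangle\le\Big(-3+2+3\cdot2^{16}\sum_{k\ge3}(2e)^kU^{k-2}\Big)\langle S^2\rangle\le(-1+2^{26}U)\langle S^2\rangle\le0 .
$$
■

**Proof of Theorem 1(b).** The statistic $\lambda f$ is $|\lambda|w$-Lipschitz, and the index for the endowment $|\lambda|w$ is $\lambda^2\Theta$. It is thus enough to treat $\lambda=1$.

Let $D=\{x:u(x)\ge2^{-35}\}$. By Lemma 4, $\phi(D)\le2^{43}\Theta$. By (2), Lemma 5 applies to $\mathcal N_D$, and $\Psi_D\le2^8\Theta$.

For an outcome $F'$ of $\mathcal N_D$, define
$$
g(F')=\max_{F_0}\Big[f(F_0)-\sum_{i\text{ free in }F'}w_i\,\mathbf 1\{\Gamma_i(F_0)\ne\Gamma_i(F')\}\Big],
$$
where $F_0$ ranges over outcomes of the original network. For fixed $F_0$, the penalty for agent $i$ depends only on $\Gamma_i(F')$ and lies in $\{0,w_i\}$. So $g$ is a maximum of $w$-Lipschitz statistics, and is itself $w$-Lipschitz.

Couple $F$ and $F'$ as in Lemma 1. Then
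$$
f(F)\le g(F')\le f(F)+Y .
$$
The first inequality follows by taking $F_0=F$, and the second from the Lipschitz property of $f$. Consequently,
$$
\log\mathbb Ee^{f-\mathbb Ef}\le(\mathbb Eg-\mathbb Ef)+\log\mathbb Ee^{g-\mathbb Eg}\le2^{43}\Theta+2^{12}\Theta\le K_0\Theta .
$$
The tail bound follows from Markov's inequality with $\lambda=\pm t/(2K_0\Theta)$. ■

### A.5. Normal Approximation

**Proof of Theorem 2.** Consider statistics $N=\sum_bw_b\xi_b$, where $\xi_b\in[0,1]$ is a fixed function of the choice of $b$, and $\xi_b=0$ if no choice is made. Given a chain, $N$ is a constant plus a statistic of the same form on the reduced network. It will be shown by induction that, whenever $u\le U$,
$$
\big|\mathbb Ee^{\mathrm i(N-\mathbb EN)}-e^{-\operatorname{Var}N/2}\big|\le K(U+U^2)\,\Theta \tag{6}
$$
for an absolute constant $K$.

*One step.* Fix $a$, and put
$$
\Delta_a=\mathbb E[N\mid\Gamma_a]-\mathbb EN,\qquad d_a=\operatorname{Var}N-\operatorname{Var}(N\mid\Gamma_a).
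$$
Then $\mathbb E\Delta_a=0$ and $\mathbb Ed_a=\mathbb E\Delta_a^2$. By Taylor's theorem,
$$
\big|e^{-\operatorname{Var}(N\mid\Gamma_a)/2}-e^{-\operatorname{Var}N/2}(1+d_a/2)\big|\le d_a^2/8,
$$
$$
\big|e^{\mathrm i\Delta_a}(1+d_a/2)-(1+\mathrm i\Delta_a-\Delta_a^2/2+d_a/2)\big|\le|\Delta_a|^3/6+|\Delta_ad_a|/2 .
$$
Condition on $\Gamma_a$, apply the induction hypothesis, and average over $a$. The left side of (6) is then at most
$$
\frac1W\Big\langle K(U+U^2)\,\Theta_\Gamma+\frac{|\Delta|^3}6+\frac{|\Delta d|}2+\frac{d^2}8\Big\rangle. \tag{7}
$$

*The change in variance.* Let $\mu=\sum_bw_b\operatorname{Law}(\omega_b)$, and let $J(\omega,\omega')$ indicate that two paths share an agent. Then $\phi(\omega)=\int J(\omega,\omega')\,\mu(d\omega')$. Define
$$
\phi_2(\omega)=\int J(\omega,\omega')\,\phi(\omega')\,\mu(d\omega').
$$
Take independent exploring paths $\omega$ and $\omega'$ from $b$ and $c$, with terminal values $\xi$ and $\xi'$. Let $\Gamma_b$ be the chain determined by $\omega$. By the Markov property, agent $c$ may be given the value $\xi$ if $\omega'$ meets $\Gamma_b$, and the value $\xi'$ otherwise. Hence
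$$
\operatorname{Cov}(\xi_b,\xi_c)=\mathbb E\big[\mathbf 1\{\omega'\text{ meets }\Gamma_b\}\,\xi(\xi-\xi')\big].
$$
Given $\Gamma_a=\gamma$, the same formula holds with both paths stopped on entering $\gamma$. A path starting in $\gamma$ then has no agents and contributes zero.

The two integrands are bounded by 1 in absolute value. They both vanish when $J(\omega,\omega')=0$, and they agree when neither path visits $\gamma$. Summing over $b$ and $c$ gives
$$
|d_a|\le4\int\phi(\omega')\,\mathbf 1\{\omega'\text{ visits }\Gamma_a\}\,\mu(d\omega')\le4\phi_2(\omega_a).
$$
Also $|\Delta_a|\le\phi(\omega_a)$, by (4).

*Closing the induction.* The symmetry of $J$ and the inequality $xy\le(x^2+y^2)/2$ give
$$
\int\phi\,\phi_2\,d\mu=\iint J(\omega,\omega')\,\phi(\omega)\phi(\omega')\,d\mu\,d\mu\le\int\phi^3\,d\mu .
$$
The Cauchy–Schwarz inequality and $xy^2\le(x^3+2y^3)/3$ give
$$
\int\phi_2^2\,d\mu\le\iint J(\omega,\omega')\,\phi(\omega)\phi(\omega')^2\,d\mu\,d\mu\le\int\phi^4\,d\mu .
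$$
The last three terms inside the brackets in (7) therefore contribute at most $3\int\phi^3d\mu+2\int\phi^4d\mu$. By Lemma 3(b), this is at most $\frac23K(U+U^2)\langle S^2\rangle$ when $K$ is a large enough absolute constant. Lemma 2 now gives (6).

*Smoothing.* Apply (6) to $N_j$ with the endowment $|s|w/\sigma$, taking $U=2^8\chi|s|/\sigma$. Negative $s$ is handled by complex conjugation. Put $\rho=\chi\Theta/\sigma^3$. Theorem 1(a) gives $\chi/\sigma\le3\rho/2$. The characteristic function of the standardized share is therefore within $O(|s|^3\rho+s^4\rho^2)$ of $e^{-s^2/2}$.

Esseen's inequality (Feller 1971, §XVI.3) bounds the distance in Theorem 2 by $O(1/T)$ plus the integral over $[-T,T]$ of this error divided by $\pi|s|$. The result is $O(T^3\rho+T^4\rho^2+1/T)$. If $\rho\le1$, take $T=\rho^{-1/4}$. If $\rho>1$, the claim is trivial. ■

### A.6. Applications

**Proof of Proposition 2.** Under the rejection rule, the decider of a chain is the last agent of the corresponding walk. The endowment of the agents whose decider is $i$ thus has mean $c_i\bar q_i=\delta_i$. Jensen's inequality gives the lower bound.

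For the upper bound, subadditivity gives
$$
\Theta\le\langle\phi(\omega)\rangle\le\sum_i\phi(\{i\})^2 .
$$
Under either rule, the exploring path is distributed as an initial segment of the walk. Since $c_i$ is the weighted expected number of visits of the walk to $i$, it follows that $\phi(\{i\})\le c_i$. ■

**Proof of Corollary 1.** The bounds $\Theta/W\le\chi\le\mathbb EL\le\sqrt\Theta$ follow from $\Theta=\langle S\rangle$ and $S_a\le L\le Q$. The tail bound follows from Theorem 1(b).

By parts (a) and (c) of Lemma 3 with $U=2^8\chi$,
$$
\mathbb EL^{k+1}\le\langle S^k\rangle\le k^{2k}(2^8\chi)^kW .
$$
Hence $\mathbb EL\le2^8k^2\chi\,(W/\chi)^{1/(k+1)}$. Take $k=1+\lceil\log(eW/\chi)\rceil$. ■

**Proof of Theorem 3.** Form a network with agents $(i,\ell)$, for $i\in A$ and $0\le\ell\le r$, as follows.

- Agent $(i,0)$ decides according to the initial law of $i$.
- For $\ell\ge1$ and $i\notin A_\ell$, agent $(i,\ell)$ follows $(i,\ell-1)$.
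- For $\ell\ge1$ and $i\in A_\ell$, agent $(i,\ell)$ follows $(k,\ell-1)$ with probability $p_{ik}$ and selects $j$ with probability $q_{ij}$.

Give $(i,r)$ the endowment $w_i$, and give all other agents zero endowment. This network is acyclic, it reproduces the dynamics, and $f$ is a Lipschitz statistic of it. By Theorem 1, it suffices to show that its herding index is at most $\Theta$.

Let $\theta_\ell(a,b)$ be the probability that $(a,\ell)$ and $(b,\ell)$ share a herd. Let $P_\ell$ have the rows of $P$ on $A_\ell$ and the rows of the identity elsewhere. Then $\theta_0=I\le\theta$, and
$$
\theta_\ell(a,b)=[P_\ell\,\theta_{\ell-1}P_\ell^T]_{ab}\qquad(a\ne b).
$$
The matrix $\theta$ is symmetric, and $P\theta\le\theta$ by §A.1. Hence $P_\ell\,\theta P_\ell^T\le\theta$ entrywise. Both $\theta_\ell$ and $\theta$ equal 1 on the diagonal, so induction gives $\theta_r\le\theta$. Therefore $w^T\theta_rw\le\Theta$. ■
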